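# A Sharp Noise Threshold for the Sparsity of Individual Iterates Under Nesterov's Extrapolation

Claude

*Autonomous unpublished manuscript*

*Abstract*—The stochastic regularized subgradient method of Tao, Pan, Wu, and Tao applies soft thresholding after Nesterov's extrapolation, with the aim of making the last iterate both rate-optimal and sparse. We determine when its zeros persist. Consider a coordinate that vanishes at the solution of an $l_1$-regularized problem with parameter $\lambda$, and let $m$ and $\sigma^2$ be the mean and variance of its stochastic subgradient there. Under strict complementarity and a local regularity condition, the probability of an exact zero stays bounded away from zero if $\sigma^2<2(\lambda^2-m^2)$. Otherwise it tends to zero, including in the case of equality. The expected number of zeros among the first $T$ iterates grows with exponent $3(\lambda^2-m^2)/\sigma^2-1/2$, truncated to $[0,1]$. These results hold in every fixed dimension and allow coupled coordinates and state-dependent noise. We also prove that extrapolating the positive and negative parts of the variable separately removes the threshold and retains the optimal individual convergence rate.

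## I. INTRODUCTION

This article concerns the sparse learning problem

$$\min_{\mathbf w\in\mathbb R^N}F(\mathbf w)=f(\mathbf w)+\lambda\|\mathbf w\|_1\tag{1}$$

where $\lambda>0$ and $f$ is a convex, possibly nonsmooth loss that is accessed through stochastic subgradients.

Averaging the iterates gives the optimal rate $O(1/\sqrt t)$ for (1), but it fills in the zeros created by the regularizer. Tao *et al.* [1] proposed to use Nesterov's extrapolation [2] instead. Their stochastic regularized subgradient method (SRSG) is a stochastic form of FISTA [3] with stepsizes of order $t^{-3/2}$, and its output comes directly from a thresholding step. They give the rate $O(1/\sqrt t)$ for this individual output. Their evidence for its sparsity is the form of the update, together with experiments.

We ask whether this sparsity lasts. If the $j$th coordinate of the solution is zero, how often is the $j$th coordinate of the output exactly zero?

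Existing theory mostly addresses finite-time identification, meaning that the support is correct from some iteration on. Deterministic inertial methods have this property under a nondegeneracy condition [4]. Bareilles and Iutzeler [5] showed that inertia can delay identification by carrying the iterates across the optimal subspace. In stochastic settings, identification holds for dual averaging [6]–[8], variance-reduced methods [9], and a normal map method [10], while it generally fails for proximal SGD [8], [9]. Qin and Liang [11] give sufficient conditions for identification with large mini-batches. Recent experiments [12] found that another accelerated stochastic proximal method produces denser solutions than proximal SGD.

Failure of identification says little about the output at a given time, since a coordinate can leave zero infinitely often and still vanish in most iterations. We show that SRSG has a phase transition in this respect. Below an explicit noise level, zeros keep a positive probability. At and above it, that probability tends to zero, although the objective still converges at the optimal rate. We also determine the exponent of the number of zeros at every noise level. To our knowledge, neither such a threshold nor such an exponent was known for an accelerated stochastic proximal method.

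The proof treats a coordinate as a randomly forced particle in a V-shaped potential. It draws on the averaging of energy over fast oscillations [13] and on Lyapunov functions for Lamperti's problem [14], [15]. A related transition is the inelastic collapse of a randomly forced particle [16], where the energy lost at a wall is prescribed by the model. Here the loss is produced by the proximal discretization, and computing it is the main step.

Sections II and III describe the method and the assumptions. Sections IV and V present the threshold and the exponent. Section VI gives a variant without a threshold, Section VII gives examples, and Section VIII concludes. All lemmas and proofs are in the Appendix.

## II. NESTEROV'S EXTRAPOLATION IN REGULARIZED LEARNING

Let $\xi_1,\xi_2,\dots$ be independent copies of a sample $\xi$, and let $G(\mathbf w,\xi)$ be a measurable subgradient oracle. With the choice $\theta_t=2/(t+1)$ of [1], SRSG for (1) is

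$$\begin{cases}\mathbf y_t=\mathbf w_t+\dfrac{t-2}{t+1}(\mathbf w_t-\mathbf w_{t-1})\\[2mm] \mathbf w_{t+1}=S_{\lambda a_t}\big(\mathbf y_t-a_tG(\mathbf y_t,\xi_t)\big),\qquad a_t=a(t+1)^{-3/2}.\end{cases}\tag{2}$$

Here $\mathbf w_0=\mathbf w_1$ is fixed, and $S_\tau(z)=\operatorname{sign}(z)\max\{|z|-\tau,0\}$ acts coordinatewise. The constant $a>0$ is arbitrary, and [1] takes $a=1$.

*Assumption 1:* The function $f:\mathbb R^N\to\mathbb R$ is convex, $\mathbb EG(\mathbf w,\xi)\in\partial f(\mathbf w)$ and $\|G(\mathbf w,\xi)\|\le M$ for all $\mathbf w$, and $F$ has a unique minimizer $\mathbf w^*$.

The individual convergence rate stated in [1] is

$$\mathbb E[F(\mathbf w_t)-F(\mathbf w^*)]=O(1/\sqrt t).\tag{3}$$

We need a version with exponential moments, which Lemma 1 proves directly from Assumption 1.

## III. INACTIVE COORDINATES IN STOCHASTIC SETTINGS

Fix an index $j$ with $w_j^*=0$. Let $\nu_{\mathbf w}$ be the law of $G_j(\mathbf w,\xi)$. Write $\nu=\nu_{\mathbf w^*}$, and let $m$ and $\sigma^2$ be its mean and variance. Let $d$ denote the 1-Wasserstein distance.

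*Assumption 2:* There is an $L$ such that $d(\nu_{\mathbf w},\nu_{\mathbf w'})\le L\|\mathbf w-\mathbf w'\|$ for all $\mathbf w,\mathbf w'$ near $\mathbf w^*$.

*Assumption 3:* We have $|m|<\lambda$, $\sigma>0$, and $\nu((-\lambda,\lambda))>0$.

Assumption 2 concerns only the $j$th component of the oracle, and Section VII verifies it for common losses. The inequality $|m|<\lambda$ is the usual strict complementarity condition [4], [7]. The last condition says that some samples are too weak to move a coordinate resting at zero. It holds, for example, if feature $j$ is sometimes absent.

## IV. THE SPARSITY THRESHOLD

*Theorem 1:* Let Assumptions 1–3 hold, and let $\{\mathbf w_t\}$ be generated by (2).

(a) If $\sigma^2<2(\lambda^2-m^2)$, then the sequence $t^{3/2}w_{t,j}$ is tight and

$$\liminf_{t\to\infty}\mathbb P(w_{t,j}=0)>0.$$

(b) If $\sigma^2\ge2(\lambda^2-m^2)$, then $t^{3/2}|w_{t,j}|\to\infty$ in probability. In particular,

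$$\lim_{t\to\infty}\mathbb P(w_{t,j}=0)=0.$$

The constant has the following informal explanation. After division by the stepsize, the coordinate has a position $x$, a velocity $v$, and an energy $v^2/2+\lambda|x|+mx$. Noise adds $\sigma^2/2$ to this energy per iteration. The proximal step removes $(\lambda^2-m^2)/2$ per iteration on average while the coordinate is away from zero, and the same average amount again through sign changes. Theorem 1 compares the gain with the total loss, and Lemma 6 makes this calculation rigorous.

We add three remarks.

1) The threshold depends only on $\lambda$, $m$, and $\sigma^2$. In particular, reducing the stepsize constant $a$ cannot restore sparsity.

2) In the deterministic setting of [4], [5], overshooting is transient under strict complementarity. Theorem 1(b) gives the exact noise level at which it becomes permanent.

3) Averaging $n_{\mathrm b}$ independent oracle calls preserves Assumptions 1–3 and divides $\sigma^2$ by $n_{\mathrm b}$. Hence zeros keep a positive probability if and only if
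$$n_{\mathrm b}>\frac{\sigma^2}{2(\lambda^2-m^2)}.$$
The batch conditions of [11] are sufficient conditions for the stronger property of identification, for a method without extrapolation.

## V. THE NUMBER OF ZEROS

Let $Z_T=\#\{1\le t\le T:w_{t,j}=0\}$ and

$$\gamma=\frac{3(\lambda^2-m^2)}{\sigma^2}-\frac12.\tag{4}$$

The two cases of Theorem 1 are $\gamma>1$ and $\gamma\le1$.

*Theorem 2:* Under the assumptions of Theorem 1,

$$\lim_{T\to\infty}\frac{\log(1+\mathbb EZ_T)}{\log T}=\min\{1,\max\{0,\gamma\}\}.$$

Moreover, if $\gamma<1$ and $\epsilon>0$, then the expected fraction of times $t\le T$ satisfying $t^{-1/2-\epsilon}\le|w_{t,j}|\le t^{-1/2+\epsilon}$ tends to one.

There is thus a second transition at $\sigma^2=6(\lambda^2-m^2)$. From that level on, the expected number of zeros is at most $T^{o(1)}$. The typical size of the coordinate changes abruptly at the first transition, from $O(t^{-3/2})$ to $t^{-1/2+o(1)}$.

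## VI. EXTENSION TO SPLIT VARIABLES

The loss of sparsity comes from momentum that is carried through zero. It can be prevented by the standard splitting $\mathbf w=\mathbf w^+-\mathbf w^-$ with $\mathbf w^\pm\ge0$, used for example in [17]. Applying the projected method of [1] to the split problem gives

$$\begin{cases}\mathbf y_t^\pm=\mathbf w_t^\pm+\dfrac{t-2}{t+1}(\mathbf w_t^\pm-\mathbf w_{t-1}^\pm)\\[2mm] \mathbf w_{t+1}^\pm=\big[\mathbf y_t^\pm-a_t\big(\lambda\mathbf 1\pm G(\mathbf y_t^+-\mathbf y_t^-,\xi_t)\big)\big]_+\end{cases}\tag{5}$$

with $\mathbf w_0^\pm=\mathbf w_1^\pm\ge0$. Each iteration still uses one oracle call.

*Theorem 3:* Let Assumptions 1–3 hold, and let $\mathbf w_t=\mathbf w_t^+-\mathbf w_t^-$ be generated by (5). Then (3) holds, and $\liminf_{t\to\infty}\mathbb P(w_{t,j}=0)>0$ for every value of $\sigma^2$.

This is a guarantee of positive probability. If exact recovery of the support is required, the methods of [7]–[10] remain the appropriate ones.

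## VII. EXAMPLES

Let $\xi$ be a bounded feature vector multiplied by its label.

For the logistic loss, $G$ is bounded and uniformly Lipschitz in $\mathbf w$. Assumption 2 therefore holds for every such data distribution, including a finite training set.

For the hinge loss, take $G(\mathbf w,\xi)=-\xi\,\mathbf 1\{\langle\mathbf w,\xi\rangle<1\}$. Then

$$d(\nu_{\mathbf w},\nu_{\mathbf w'})\le M\,\mathbb P\big(\xi_j\ne0,\ |\langle\mathbf w,\xi\rangle-1|\le M\|\mathbf w-\mathbf w'\|\big)$$

where $\xi_j$ denotes the $j$th component of $\xi$. So Assumption 2 holds if $\xi$ has a bounded density. For a finite training set, it holds if no example with margin exactly one at $\mathbf w^*$ uses feature $j$.

For an explicit case, let $N=1$ and $0<p<1$. Let $\xi$ equal $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. With the hinge loss, $w^*=0$, $m=0$, $\sigma^2=p$, and all three assumptions hold. Taking $\lambda=0.02$, one of the values used in [1], gives the following.

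| Feature frequency | $\mathbb P(w_t=0)$ under (2) | $1+\mathbb EZ_T$ |
|---|---|---|
| $p<0.0008$ | positive lower limit | $\Theta(T)$ |
| $p=0.0008$ | tends to $0$ | $T^{1-o(1)}$ |
| $p=0.0012$ | tends to $0$ | $T^{1/2+o(1)}$ |
| $p\ge0.0024$ | tends to $0$ | $T^{o(1)}$ |

An uninformative feature that appears in one example out of a thousand is therefore selected with probability tending to one. These statements are asymptotic and do not contradict the finite-horizon experiments of [1].

## VIII. CONCLUSION

Ending each iteration with a thresholding step does not by itself keep the individual output sparse. Under Nesterov's extrapolation, an inactive coordinate keeps a positive probability of vanishing exactly when $\sigma^2<2(\lambda^2-m^2)$, and the number of its zeros is governed by (4). Splitting the variable removes this restriction.

Our analysis does not cover oracles whose $j$th component has a discontinuous law at the solution, as happens when a support vector on the margin uses feature $j$. That case remains open, as do group and low-rank regularizers.

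## APPENDIX

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before $\xi_t$ is drawn. The positive constants $c,C$ may change from line to line. They depend on the problem and on exponents and levels already fixed, but not on the parameters $t,T,R,B,\delta,\eta$ below.

Besides standard martingale inequalities, we use three classical facts.

- *Esseen's inequality* [18]: for $\omega_0>0$, $\ \sup_z\mathbb P(|X-z|\le1)\le C(\omega_0)\int_{-\omega_0}^{\omega_0}|\mathbb Ee^{\mathrm i\omega X}|\,d\omega$.
- *The Erdős–Turán inequality* [19]: for every integer $k\ge1$, the Kolmogorov distance between the fractional part of $X$ and the uniform law is at most $C(1/k+\sum_{\ell=1}^k|\mathbb Ee^{2\pi\mathrm i\ell X}|/\ell)$.
- *The renewal theorem* [20]: if the return time of a Markov chain to a state has infinite mean, then the $k$-step return probability tends to zero.

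### A. Reduction to One Coordinate

Put $\mathbf d_t=\mathbf w_t-\mathbf w_{t-1}$ and $\mathbf z_t=\mathbf w_t+(t/2-1)\mathbf d_t$. Define

$$U_t=\tfrac a4\sqrt t\,[F(\mathbf w_t)-F(\mathbf w^*)],\qquad K_t=\tfrac18t^2\|\mathbf d_t\|^2,\qquad Q_t=\tfrac12\|\mathbf z_t-\mathbf w^*\|^2$$

and $W_t=2U_t+K_t+Q_t$.

*Lemma 1:* There are $\epsilon_0,A>0$ such that $\sup_t\mathbb Ee^{\epsilon_0W_t}<\infty$ and, for $T\ge2$,

$$\mathbb P_T\Big(\max_{T\le t\le3T}W_t>B\Big)\le(e^{\epsilon_0W_T}+C)e^{-\epsilon_0B}.\tag{6}$$

Moreover, $\mathbb P(W_t\le A)\ge1/2$ for all $t$, and almost surely $W_{2^k}\le A$ for infinitely many $k$.

*Proof:* Let $\mathbf e_t=G(\mathbf y_t,\xi_t)-\mathbb E_tG(\mathbf y_t,\xi_t)$. The proximal subproblem is strongly convex, and $f$ is convex and $M$-Lipschitz. As in [1], this gives for every $\mathbf w$

$$a_t[F(\mathbf w_{t+1})-F(\mathbf w)]\le\tfrac12\|\mathbf y_t-\mathbf w\|^2-\tfrac12\|\mathbf w_{t+1}-\mathbf w\|^2-a_t\langle\mathbf e_t,\mathbf y_t-\mathbf w\rangle+2M^2a_t^2.$$

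Apply this at $\mathbf w=\mathbf w_t$ and at $\mathbf w=(1-\theta_t)\mathbf w_t+\theta_t\mathbf w^*$, add, and divide by $\theta_t^2$. For $t\ge2$, convexity of $F$ yields

$$W_{t+1}\le2\sqrt{\tfrac t{t+1}}\,U_t+(1-\tfrac2t)^2K_t+Q_t+\mu_t+\tfrac Ct$$

where $\mathbb E_t\mu_t=0$ and $|\mu_t|\le C\sqrt{W_t/t}$.

From $\|\mathbf d_{t+1}\|\le\frac t{t+1}\|\mathbf d_t\|+Ca_t$ we get $\|\mathbf d_t\|\le C/\sqrt t$, and hence $\|\mathbf w_t-\mathbf w^*\|\le C\sqrt t$. By convexity and uniqueness of the minimizer, $F(\mathbf w)-F(\mathbf w^*)\ge c\|\mathbf w-\mathbf w^*\|$ whenever $\|\mathbf w-\mathbf w^*\|\ge1$. Thus $\|\mathbf w_t-\mathbf w^*\|^2\le1+CU_t$ and $Q_t\le1+CU_t+2K_t$. It follows that

$$W_{t+1}\le(1-c/t)W_t+\mu_t+C/t.$$

Let $\Phi_t=e^{\epsilon_0W_t}$ with $\epsilon_0$ small. Hoeffding's lemma gives $\mathbb E_t\Phi_{t+1}\le\Phi_t\exp((C-cW_t)/t)$. Considering separately whether or not $C-cW_t\le-2$, we obtain

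$$\mathbb E_t\Phi_{t+1}\le(1-1/t)\Phi_t+C/t.$$

This proves the moment bound. The maximal inequality for the supermartingale $\Phi_t+\sum_{s=t}^{3T}C/s$ proves (6). Finally, $\mathbb E_T\Phi_{2T}\le\Phi_T/2+C$. So $\Phi_{2^k}\ge1$ contracts in conditional mean by a factor $3/4$ while it exceeds $4C$, and it must return below $4C$ infinitely often. Taking $A$ large completes the proof. ∎

Set $x_t=w_{t,j}/a_{t-1}$, $v_t=d_{t,j}/a_{t-1}$, and $g_t=G_j(\mathbf y_t,\xi_t)$. Then (2) becomes

$$v_{t+1}=\beta_tv_t-g_t-u_{t+1},\qquad x_{t+1}=\alpha_tx_t+v_{t+1}\tag{7}$$

with $\alpha_t=a_{t-1}/a_t$ and $\beta_t=\alpha_t(t-2)/(t+1)$. Here $u_{t+1}$ is the projection of $\alpha_tx_t+\beta_tv_t-g_t$ onto $[-\lambda,\lambda]$, so that $u_{t+1}\in\lambda\,\partial|x_{t+1}|$.

Let $\nu_t$ be the conditional law of $g_t$. Let $m_t$ be its mean, truncated to $[-\bar m,\bar m]$ with $\bar m=(\lambda+|m|)/2$. The *energy* is

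$$H_t=\tfrac12v_t^2+\lambda|x_t|+m_tx_t.$$

It is comparable to $v_t^2+|x_t|$. Reading (7) forward and backward shows that, for large $t$,

$$c(1+H_t)\le1+H_{t+1}\le C(1+H_t).\tag{8}$$

A *$(\delta,\eta)$-process* is any adapted solution of (7) with $|g_t|\le M$ and deterministic coefficients such that

$$|\alpha_t-1|\le\delta,\qquad|\beta_t-1|\le\delta,\qquad d(\nu_{t+1},\nu_t)\le\delta,\qquad d(\nu_t,\nu)\le\eta.$$

We always take $\delta$ and $\eta$ small. Then (8) holds, the truncation of $m_t$ is inactive, and $\nu_t$ has variance $\sigma^2+O(\eta)\ge\sigma^2/2$. The $(0,0)$-process is a homogeneous Markov chain, which we call the *limit chain*.

*Lemma 2:* Let $T$ be large, let $1\le B\le B_T:=(\log T)^{3/2}$, and put

$$\chi=\min\{t\ge T:W_t>B\}\wedge3T.$$

On $[T,\chi)$, the process (7) coincides with a $(\delta,\eta)$-process, where $\delta=C_1\sqrt B/T$ for a constant $C_1\ge1$ and $\eta\to0$ as $T\to\infty$. On this interval, $H_t\le CTW_t\le CBT$.

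*Proof:* For $T\le t<\chi$, the objective gap is at most $CB/\sqrt T$ and $\|\mathbf d_t\|\le C\sqrt B/T$. So $\mathbf w_t$ and $\mathbf y_t$ are uniformly close to $\mathbf w^*$, and Assumption 2 gives the required bounds on $\nu_t$. From time $\chi$ on, drive (7) with fresh samples from $\nu_{\chi-1}$, or from $\nu$ if $\chi=T$.

For $\mathbf w$ near $\mathbf w^*$, let $\mathbf w'$ be $\mathbf w$ with its $j$th coordinate set to zero. Then

$$F(\mathbf w)-F(\mathbf w^*)\ge F(\mathbf w)-F(\mathbf w')\ge\lambda|w_j|+w_j\,\mathbb EG_j(\mathbf w',\xi)\ge c|w_j|.$$

Hence $|x_t|\le CtU_t$. Also $v_t^2\le CtK_t$. ∎

We call this construction *localization at $T$*. Unless stated otherwise we take $B=B_T$. In that case, by Lemma 1,

$$\mathbb P(\chi<3T)=O(T^{-k})\ \text{ for every }k,\qquad e^{C\delta T}=T^{o(1)}.\tag{9}$$

### B. The Energy Balance

Throughout this subsection we consider a $(\delta,\eta)$-process. Put $\varepsilon_s=g_s-m_s$ and

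$$D_s^-=\alpha_s(u_s-u_{s+1})x_s\ge0,\qquad D_s^+=(u_{s+1}-u_s)x_{s+1}\ge0.$$

At the initial time, $u_s$ may be any element of $\lambda\,\partial|x_s|$. Squaring $v_{s+1}+u_{s+1}+m_s=\beta_sv_s-\varepsilon_s$ and substituting $v_{s+1}=x_{s+1}-\alpha_sx_s$ in the cross term gives

$$H_{s+1}-H_s=-v_s\varepsilon_s+\tfrac12\varepsilon_s^2-\tfrac12(u_{s+1}+m_s)^2-D_s^-+O(\delta(1+H_s)).\tag{10}$$

We will often use the following consequence of (7).

**(F)** Suppose $V=|v_t|$ is large, $|x_t|\le V^2$, and $\delta\le V^{-3/2}$. During the $cV$ steps before and after $t$, as far as the process is defined, $x_s$ moves monotonically, and both $|v_s|$ and $|x_{s+1}-x_s|$ lie in $[0.9V,1.1V]$.

Indeed, $v_s$ changes by $O(1)$ per step and $\delta|x_s|=o(V)$.

*Lemma 3:* For each $h>0$ there are $k\ge1$ and $p>0$ such that, for small $\delta,\eta$, the following hold on $\{H_t\le h\}$.

(a) $\mathbb P_t(x_{t+k}=v_{t+k}=0)\ge p$.

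(b) If $\gamma\le1$, then $\mathbb P_t(H_{t+k}>2h)\ge p$.

*Proof:* (a) Choose $g^\circ\in(-\lambda,\lambda)$ in the support of $\nu$. First run (7) with $\alpha_s=\beta_s=1$ and $g_s=g^\circ$. Identity (10), with $g^\circ$ in place of $m_s$, gives $\sum_s(u_{s+1}+g^\circ)^2\le Ch$. So within a number $k$ of steps depending only on $h$, two consecutive times satisfy $|u_s|\le(\lambda+|g^\circ|)/2$.

Over $k$ steps, the recursion is uniformly continuous in its inputs and coefficients. If $\delta$ is small and all $k$ inputs are close to $g^\circ$, we therefore still have $|u_s|<\lambda$ at these two times. The state is then $(0,0)$, and it stays there because $|g_s|<\lambda$. For small $\eta$, such a run of inputs has probability bounded below.

(b) If $\gamma\le1$, then $\sigma^2+m^2>\lambda^2$. So the support of $\nu$ contains a point outside $[-\lambda,\lambda]$. A long run of inputs near this point changes $v_s$ by at least a fixed amount per step, always in the same direction. ∎

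Fix a time $t$ and a sign. The *free flight* $X_k$ is the value of $x_{t+k}$ that (7) produces from $(x_t,v_t)$, with the actual inputs $g_s$, when $u_{t+1},\dots,u_{t+k}$ are all replaced by $\lambda$ times that sign.

*Lemma 4:* For $1\le r\le k\le1/\delta$ and $|\omega|\le\omega_0:=\pi/(2M)$,

$$|\mathbb E_te^{\mathrm i\omega X_k}|\le\exp(-c\min\{r,\omega^2r^3\})+C|\omega|r^3\delta.\tag{11}$$

If $k\ge3$ and $\delta\le k^{-2}$, then $\mathbb P_t(|X_k|\le K)\le C(1+K)k^{-3/2}$ for all $K\ge0$.

*Proof:* By linearity,

$$X_k=Y-\sum_{\ell=1}^rb_\ell\,g_{t+k-\ell}\tag{12}$$

where $Y$ is known at time $t+k-r$. Each $b_\ell$ is a deterministic sum of $\ell$ products of $\ell-1$ factors in $[1-\delta,1+\delta]$. Thus $b_\ell\asymp\ell$ and $|b_\ell-\ell|\le C\ell^2\delta$.

Replace $b_\ell$ by $\ell$. Then condition successively, replacing each of the last $r$ laws by $\nu'=\nu_{t+k-r}$. Each operation changes the conditional characteristic function by $O(|\omega|r^3\delta)$ in total. What remains has modulus $\prod_{\ell\le r}|\widehat{\nu'}(\ell\omega)|$.

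For independent $g,g'$ with law $\nu'$, we have $|\widehat{\nu'}(z)|^2\le\exp(-\mathbb E[1-\cos z(g-g')])$. Also,

$$\sum_{\ell\le r}(1-\cos\ell\vartheta)\ge c\min\{r,\vartheta^2r^3\}\qquad(|\vartheta|\le\pi).$$

For $r|\vartheta|\le2\pi$ this follows from the terms with $\ell|\vartheta|\le\pi$. Otherwise it follows from $|\sum_\ell\cos\ell\vartheta|\le\pi/|\vartheta|$. Since $|g-g'|\le2M$ and $\mathbb E(g-g')^2\ge\sigma^2$, we obtain (11).

Now take $r=\min\{k,\lceil C_0|\omega|^{-2/3}\log k\rceil\}$ with $C_0$ large. The right side of (11) is at most

$$e^{-c\min\{k,\omega^2k^3\}}+k^{-2}+C\delta\min\{|\omega|k^3,\ |\omega|^{-1}\log^3k\}.$$

Its integral over $[-\omega_0,\omega_0]$ is $O(k^{-3/2}+\delta\log^4k)$. Esseen's inequality completes the proof. ∎

In the next two lemmas, $R$ exceeds a large constant $R_0$ and

$$\delta\le R^{-19/10}.\tag{13}$$

Call $t$ an *$R$-approach* if $|x_t|\le R^{7/4}<|x_{t-1}|$ and $R/4\le|v_t|\le4R$. The next lemma shows that the ensuing crossing rarely lands on zero, and that it is nearly symmetric on average.

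*Lemma 5:* At an $R$-approach $t$, let $\zeta$ be the first later time with $x_\zeta x_t\le0$. Then $\zeta-t\le5R^{3/4}$ and

$$\mathbb P_t(x_\zeta=0)\le CR^{-1}\log R,\qquad|\mathbb E_t(x_{\zeta-1}+x_\zeta)|\le CR^{9/10}.$$

*Proof:* The definition implies $|x_t|=R^{7/4}-O(R)$ and $x_tv_t<0$. By symmetry, assume $x_t>0$ and $v_t=-V$, and use the free flight with positive sign. For all inputs and all $k\le5R^{3/4}$,

$$X_{k+1}-X_k=-V+O(R^{3/4}).\tag{14}$$

We have $x_{t+k}=X_k$ for $k<\zeta-t$. The first $k$ with $X_k\le0$ is $\zeta-t$, and $|x_\zeta-X_{\zeta-t}|\le2\lambda$. This gives the bound on $\zeta-t$.

Let $k_0\asymp R^{3/4}$ be the first index at which the free flight would be nonpositive if all inputs equaled $m_t$. It is known at time $t$. By (12), $X_{k_0}$ is a sum of $k_0$ martingale differences of size $O(k_0)$, plus a term $O(R+k_0^3\delta)=O(R)$. By Azuma's inequality, $|X_{k_0}|\le R^{9/8}\log R$ outside an event of probability $O(R^{-2})$. When this bound holds,

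$$|\zeta-t-k_0|\le J:=CR^{1/8}\log R.$$

A union bound and Lemma 4 give $\mathbb P_t(x_\zeta=0)\le CJR^{-9/8}+O(R^{-2})$, as claimed.

Let $\varrho$ be the fractional part of $X_{k_0}/V$. Apply (11) with $r=k=k_0$ and $\omega=2\pi\ell/V$ for $1\le\ell\le R^{1/10}$. Each of these Fourier coefficients is $O(R^{-1/2})$. By the Erdős–Turán inequality, $\varrho$ is within $O(R^{-1/10})$ of the uniform law.

By (14), for $|k-k_0|\le J+1$,

$$X_k=X_{k_0}-(k-k_0)V+O(R^{7/8}\log R).$$

If the Azuma bound holds and $R^{-1/10}\le\varrho\le1-R^{-1/10}$, it follows that $x_{\zeta-1}+x_\zeta=V(2\varrho-1)+O(R^{9/10})$. The remaining event has probability $O(R^{-1/10})$, and on it the sum is $O(R)$. Since $\mathbb E_t\varrho=1/2+O(R^{-1/10})$, the last bound follows. ∎

If $H_t=R^2$, put $n=\lceil R^{3/2}\rceil$. The *block* starting at $t$ ends at

$$t'=\min\{s>t:\ s=t+n\ \text{ or }\ |H_s-H_t|>R^{9/5}\}.$$

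Write $e=\eta+R^{-1/10}$ and

$$b=\frac{\sigma^2}2-(\lambda^2-m^2)=\frac{\sigma^2}3(1-\gamma).$$

*Lemma 6:* Under (13), we have $|H_{t'}-H_t|\le2R^{9/5}$, $\ \mathbb P_t(t'<t+n)=O(1/R)$, and

$$\mathbb E_t(H_{t'}-H_t)=n\,[b+O(e+\delta H_t)],\tag{15}$$

$$\mathbb E_t(H_{t'}-H_t)^2=nH_t\,[\tfrac23\sigma^2+O(e)].\tag{16}$$

*Proof:* All sums run over $t\le s<t'$. In this range $v_s=O(R)$, $x_s=O(R^2)$, and

$$v_{s+1}-v_s=-(\varepsilon_s+m_s+u_{s+1})+O(\delta R)=O(1).\tag{17}$$

Since $D_s^-+D_s^+=(u_{s+1}-u_s)v_{s+1}$, both $D_s^\pm$ are $O(R)$. So the increments of $H$ are $O(R)$, which gives the first claim. Summation by parts gives

$$\sum(D_s^-+D_s^+)=O(R)-\sum u_s(v_{s+1}-v_s)=O(n).\tag{18}$$

Hence, by (10) and (13),

$$H_{t'}-H_t=-\sum v_s\varepsilon_s+O(R^{8/5}).\tag{19}$$

Azuma's inequality now gives $\mathbb P_t(t'<t+n)\le2\exp(-cR^{1/10})$.

If $x_sx_{s+1}\le0$, then $|x_s|=O(R)$ and $|v_s|=(\sqrt2+o(1))R$. By (F), such steps occur singly, or in adjacent pairs when zero is hit. Call each such group a *crossing*. Distinct crossings are at least $cR$ steps apart, so there are $O(n/R)$ of them. At every other step, $u_s=u_{s+1}=\pm\lambda$ and $D_s^\pm=0$.

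Summing (17) yields $\mathbb E_t\sum u_s=n[-m+O(e)]$. Together with (17) and (18), this gives

$$\mathbb E_t\sum(u_{s+1}+m_s)^2=n[\lambda^2-m^2+O(e)],\qquad \mathbb E_t\sum(D_s^-+D_s^+)=n[\lambda^2-m^2+O(e)].\tag{20}$$

Next we show that $D^-$ accounts for half of the second sum. By (F), crossings and $R$-approaches in the block are paired, with $O(1)$ exceptions at its ends. The crossing that follows an approach contributes

$$\pm2\lambda(x_{\zeta-1}+x_\zeta)+O(1)+O(R)\mathbf 1\{x_\zeta=0\}$$

to $\sum(D_s^--D_s^+)$, and the sign is known at the approach. By Lemma 5, the conditional mean of this contribution is $O(R^{9/10})$. The event that $s<t'$ and $s$ is an approach is known at time $s$. Therefore

$$\mathbb E_t\sum(D_s^--D_s^+)=O(R)+O(n/R)\,O(R^{9/10})=O(ne).$$

Substituting this and (20) into (10) proves (15).

For the second moment, (17) and $x_su_{s+1}=\lambda|x_s|+O(R)$ give

$$x_{s+1}v_{s+1}-x_sv_s=\tfrac32v_s^2-H_s-x_s\varepsilon_s+O(R+\delta R^3).$$

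The left side sums to $O(R^3)$. Hence $\mathbb E_t\sum v_s^2=\frac23nH_t[1+O(R^{-1/5})]$. Squaring (19) and using the orthogonality of martingale differences proves (16). ∎

Taylor's formula and Lemma 6 show that, for each fixed real $q$,

$$\mathbb E_t(H_{t'}^q-H_t^q)=\frac{\sigma^2}3\,n\,qH_t^{q-1}\,[\,q-\gamma+O(e+\delta H_t)\,].\tag{21}$$

We will concatenate blocks and apply optional stopping at their endpoints. Three observations are used repeatedly.

1) After localization, every block that starts before $\chi$ satisfies (13), and $\delta n\to0$ uniformly as $T\to\infty$.

2) The expected length of a block is at least $n/2$, and the energy changes by at most a factor two within it.

3) Suppose $Y_{t'}\ge Y_t/4>0$. Then $\mathbb E_t[e^{-C'\delta(t'-t)}Y_{t'}]\le\mathbb E_tY_{t'}-cC'\delta nY_t$. So a term $C\delta nY_t$ in an upper bound on the drift can be removed by *discounting*, that is, by multiplying $Y_t$ by $e^{-C'\delta(t-T)}$ with $C'$ large.

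### C. Descent to Bounded Energy

*Lemma 7:* Suppose $\gamma>0$. There are $h,p>0$ such that, for all large $T$, SRSG satisfies

$$\mathbb P_T\Big(\min_{T\le t\le2T}H_t\le h\Big)\ge p\qquad\text{on }\{W_T\le A\}.$$

*Proof:* Localize with a constant $B\ge A$ to be chosen. By Lemma 2, $H_T\le A'T$, where $A'\ge1$ does not depend on $B$. Fix $0<q<\min\{\gamma,1\}$ and set

$$\psi(H)=e^{-\Gamma(z)},\qquad z=\delta H,\qquad\Gamma(z)=\Lambda(z^q+z).$$

The constants are chosen in the order $\Lambda$, $B$, $h$. Below, $o(1)$ denotes terms that are uniformly small once $h$, and then $T$, are large.

Consider a block starting at $t<\chi$ with $H_t>h$. Since $z\le CB^{3/2}$, the function $\psi''$ varies by a factor $1+o(1)$ over the block. By Lemma 6, the drift of $\psi$ equals $\frac{\sigma^2}3n\delta\psi(H_t)$ times

$$(1+o(1))\,z(\Gamma'^2-\Gamma'')-(1-\gamma+o(1)+O(z))\,\Gamma'\ \ge\ \Lambda\big[\tfrac12\Lambda z+cz^{q-1}-C(1+z)\big].$$

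Here we used $q<\gamma$, and $c,C$ do not depend on $\Lambda$ or $B$. Choose $\Lambda$ so large that the last bracket is at least $36A'/\sigma^2$ for all $z>0$. Then

$$\mathbb E_t\psi(H_{t'})\ge(1+12A'\Lambda\delta n)\psi(H_t)\ge e^{6A'\Lambda\delta n}\psi(H_t).$$

Thus $e^{-6A'\Lambda\delta(t-T)}\psi(H_t)$ is a submartingale along block endpoints. It is at most one, and it starts at or above $e^{-2A'\Lambda\delta T}$. Stop at the first endpoint with $H_t\le h$, $t\ge3T/2$, or $t\ge\chi$. By (6), the probability in the lemma is at least

$$e^{-2A'\Lambda C_1\sqrt B}-e^{-3A'\Lambda C_1\sqrt B}-Ce^{-\epsilon_0B}.$$

This is positive for large $B$. ∎

### D. Proofs of the Theorems

*Proof of Theorem 1(a):* Here $b<0$. Fix a large $h$, and call $t$ *low* if $H_t\le h$. Lemmas 1 and 7 and the conditional Borel–Cantelli lemma show that there are almost surely infinitely many low times.

We claim that there is a $q'>1$ such that, for large $T$ and $1\le\ell\le T$,

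$$\mathbb P\big(T\text{ is low and no time in }(T,T+\ell]\text{ is low}\big)\le C\ell^{-q'}.\tag{22}$$

Localize at $T$, run blocks from $T+1$, and put $Y_t=H_t+|b|(t-T)/2$. If $T$ is low, then $Y_{T+1}\le C$. For a block starting above $h$, Lemma 6 gives

$$\mathbb E_t(Y_{t'}-Y_t)\le n(-|b|/4+C\delta Y_t),\qquad\mathbb E_t(Y_{t'}-Y_t)^2\le CnY_t,\qquad|Y_{t'}-Y_t|\le Y_t/2.$$

For $q>1$ close to one, Taylor's formula gives $\mathbb E_t(Y_{t'}^q-Y_t^q)\le C\delta nY_t^q$. After discounting, $Y_t^q$ is a supermartingale. Stop at the first endpoint that is low or is at least $\min\{T+\ell,\chi\}$. This bounds the probability in (22) by $C\ell^{-q}e^{C\delta\ell}+\mathbb P(\chi<3T)$. The exponential is bounded for $\ell\le\sqrt T$, and it is $\ell^{o(1)}$ otherwise. With (9), this proves (22) for any $q'\in(1,q)$.

Decomposing according to the last low time, we get for large $T_0$

$$\mathbb P(\text{no low time in }[t-k,t])\le\mathbb P(\text{no low time in }[T_0,t])+C\sum_{s=T_0}^{t-k-1}\min\{s,t-s\}^{-q'}.$$

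Let $t\to\infty$ and then $T_0\to\infty$. The upper limit of the left side is at most $Ck^{1-q'}$. By (8), the sequence $H_t$ is tight, and so is $t^{3/2}w_{t,j}=ax_t$.

Choose a level that $H_t$ stays below with probability at least $1/2$ for each $t$, and take $k,p$ from Lemma 3(a) for this level. Localization at $t-k$ gives $\liminf_t\mathbb P(x_t=0)\ge p/2$. ∎

*Proof of Theorem 1(b):* Here $\gamma\le1$. Steps 1–3 concern the limit chain, for which $e=H_t^{-1/20}$. Let $h_0$ be a large constant.

*Step 1: If $h\ge h_0$ and $H_0\ge8h$, then*

$$\mathbb P(H_k>h\text{ for all }k\le\ell)\ge c\min\{1,H_0/\ell\}\tag{23}$$

*with $c$ independent of $h$.*

First let $H_0\ge A_0\ell$ for a large constant $A_0$. Run blocks until an endpoint has time at least $\ell$ or energy below $H_0/2$. By (21) with $q=-1$, the expectation of $1/H$ increases by at most $C(\ell H_0^{-2}+H_0^{-5/4})$, where the second term accounts for the last block. The probability of stopping below $H_0/2$ is therefore at most $1/2+C(A_0^{-1}+h_0^{-1/4})\le3/4$. On the complement, $H_k\ge H_0/4>h$ for all $k\le\ell$.

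Now let $H_0<A_0\ell$. By (21), the function $H-H^{0.99}$ has positive drift above $h_0$. For $\gamma<1$ this comes from the first term. For $\gamma=1$, the second term contributes at least $cnH^{-0.01}$, which dominates the error $O(nH^{-1/20})$. The function lies between $H/2$ and $H$. By optional stopping, the block endpoints leave $(2h,A_0\ell)$ at the top with probability at least $H_0/(8A_0\ell)$. The first case then applies.

*Step 2: From the state $o=(0,0)$, we have $H_\ell\to\infty$ in probability.*

By Lemma 3(b), an excursion from $o$ reaches energy $8h_0$ with positive probability. By (23), its duration exceeds $\ell$ with probability at least $c/\ell$. The mean return time is thus infinite, and the renewal theorem shows that the probability of being at $o$ tends to zero. By Lemma 3(a), the same holds for every set $\{H\le h\}$.

*Step 3: There is a $c_*>0$ such that, for every $h$, some $\ell$ satisfies $\mathbb P(H_\ell>h)\ge c_*$ for all initial states.*

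We may assume $h\ge h_0$. Fix $q\in(0,1)$ with $q\ne\gamma$. By (21), the drift of $H^q$ above $h_0$ has constant sign and size at least $cnH^{q-1}$. So the block endpoints leave $(h_0,\epsilon\ell)$ in expected time at most $C\epsilon\ell$. Fix $\epsilon$ so that they are outside this interval by time $\ell/2$ with probability at least $1/2$.

If they leave at the top, or start there, apply (23), which is valid once $\epsilon\ell\ge8h$. If they leave at the bottom, or start there, apply Lemma 3(a) at level $h_0$ and then Step 2. For large $\ell$, both cases give a lower bound independent of $h$.

*Step 4: For SRSG, $H_t\to\infty$ in probability.*

Let $\vartheta=\sup_h\limsup_t\mathbb P(H_t\le h)$. Fix $h$, and take $\ell$ from Step 3 for the level $h+1$. By (8), $H_t\le h$ forces $H_{t-\ell}\le h'$ for a constant $h'$.

Localize at $t-\ell$. Couple the next $\ell$ inputs with those of a limit chain started from the same state, so that each pair differs by at most $\eta$ in mean. The recursion is uniformly continuous on bounded sets. Hence the two final energies differ by $o(1)$ in probability, uniformly on $\{H_{t-\ell}\le h'\}$. It follows that $\limsup_t\mathbb P(H_t\le h)\le(1-c_*)\vartheta$. Taking the supremum over $h$ gives $\vartheta=0$.

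*Step 5: $|x_t|\to\infty$ in probability.*

Fix $K$ and $k\ge3$. If $|x_t|\le K$ and $H_t$ is large enough, then $|v_t|$ is large. Reading (7) backward shows that $x_{t-k},\dots,x_{t-1}$ are nonzero and have the same sign. One of the two free flights from time $t-k$ then satisfies $|X_k|\le K+2\lambda$. Localization, Lemma 4, and Step 4 give

$$\limsup_{t\to\infty}\mathbb P(|x_t|\le K)\le C(1+K)k^{-3/2}.$$

Let $k\to\infty$. ∎

*Proof of Theorem 2:* For $\gamma>1$ the result follows from Theorem 1(a). For the exponent, it remains to prove an upper bound when $\gamma<1$ and a lower bound when $0<\gamma\le1$. We localize at $T$ throughout.

*Upper bound.* Fix $\max\{\gamma,0\}<q<1$ and a large $h$. Starting at $T$, divide time into pieces. From energy above $h$, run a block. From energy at most $h$, run until the energy exceeds $2h$. Stop at the first endpoint at or after $\chi$.

By Lemma 3(b), a piece of the second kind has bounded expected length, and it increases $H^q$ by at least a constant. Together with (21), this shows that every piece $[t,t')$ satisfies

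$$\mathbb E_t\sum_{t\le s<t'}(1+H_s)^{q-1}\le C\,\mathbb E_t(H_{t'}^q-H_t^q)+C\delta(BT)^q\,\mathbb E_t(t'-t).$$

The last piece ends at energy $O(BT)$, and the expected total length is $O(T)$. Summing gives

$$\mathbb E\Sigma\le T^{q+o(1)},\qquad\Sigma:=\sum_{T\le s<\chi}(1+H_s)^{q-1}.\tag{24}$$

We count the zeros in $[T,2T]$. By (9), we may restrict to $\{\chi=3T\}$. There are at most $C\Sigma$ zeros with $|v_t|<R_0$. Group the others by $R\le|v_t|<2R$, where $R$ takes $O(\log T)$ dyadic values between $R_0$ and $C\sqrt{BT}$.

By (F), all but at most one zero in each group is the time $\zeta$ of an $R$-approach in $(T,2T]$. Each approach is followed by $cR$ steps with energy $O(R^2)$ and no further $R$-approach. These steps contribute at least $c/R$ to $\Sigma$, so there are at most $CR\Sigma$ approaches. By Lemma 5, each produces a zero with conditional probability at most $CR^{-1}\log R$.

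The expected number of zeros in $[T,2T]$ is therefore at most $C(1+\mathbb E\Sigma)\log^2T\le T^{q+o(1)}$. Sum over dyadic $T$ and let $q\downarrow\max\{\gamma,0\}$.

*Typical size.* Let $\gamma<1$ and let $\epsilon$ be small. By (24), the expected number of $t\in[T,2T]$ with $H_t\le T^{1-\epsilon}$ is $o(T)$.

If $H_t>T^{1-\epsilon}$ and $|x_t|\le T^{1-2\epsilon}$, then $V=|v_t|\ge T^{(1-\epsilon)/2}$. By (F), only $O(1+T^{1-2\epsilon}/V)=o(V)$ of the next $cV$ times satisfy $|x_s|\le T^{1-2\epsilon}$. Covering these times greedily by such intervals shows that there are $o(T)$ of them.

Finally, $|x_t|\le CBT$ by Lemma 2, and $w_{t,j}=at^{-3/2}x_t$. Since $\epsilon$ is arbitrary, summing over dyadic windows proves the second assertion.

*Lower bound.* Fix $0<q<\gamma\le1$ and a large $h$. Start at the first time in $[T,2T]$ and before $\chi$ at which $H_t\le h$, if there is one. From energy at most $h$, take a single step. From energy above $h$, run a block. Stop at the first endpoint at or after $\chi$.

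Let $I$ be the number of single steps and $I'$ the total length of the blocks, both being zero if the procedure does not start. By Lemmas 1 and 7 and (9), we have $I+I'\ge T$ with probability bounded below.

Put $Y_t=e^{-C'\delta(t-T)}H_t^q$. It starts at or below $h^q$, and a single step increases it by at most $C$. By (21), discounting, (9), and $H_t\le CBT$, a block decreases its conditional mean by at least $nT^{q-1-o(1)}$. Since $Y_t\ge0$,

$$T^{q-1-o(1)}\,\mathbb EI'\le C+C\,\mathbb EI.$$

Together with $\mathbb E(I+I')\ge cT$, this gives $\mathbb EI\ge T^{q-o(1)}$.

By Lemma 3(a), each single-step time is followed by a zero exactly $k$ steps later with probability at least $p$. At most $k$ of these zeros occur at or after $\chi$. Hence $\mathbb EZ_{3T}\ge T^{q-o(1)}$. Let $q\uparrow\gamma$. ∎

*Proof of Theorem 3:* The split objective $f(\mathbf w^+-\mathbf w^-)+\lambda\langle\mathbf 1,\mathbf w^++\mathbf w^-\rangle$ is convex and Lipschitz. On the nonnegative orthant it dominates $F(\mathbf w^+-\mathbf w^-)$, and its unique minimizer consists of the positive and negative parts of $\mathbf w^*$. The proof of Lemma 1 applies with the projection as the proximal map. This gives (3).

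Define $x_s^\pm$ and $v_s^\pm$ by the same scaling as before. Then

$$x_{s+1}^\pm=[\alpha_sx_s^\pm+\beta_sv_s^\pm-(\lambda\pm g_s)]_+,\qquad v_{s+1}^\pm=x_{s+1}^\pm-\alpha_sx_s^\pm.$$

The proof of Lemma 2 also applies, setting $w_j^+$ and $w_j^-$ to zero one at a time. Given a large $t$, localize at $T=t-\lceil t^{2/3}\rceil$. Unless $\chi=T$, we have $x_T^\pm+(v_T^\pm)^2\le CBT$.

While $x^\pm$ is positive, it follows a free flight of the form

$$O(x_s^\pm+k|v_s^\pm|)-\sum_{\ell\le k}b_\ell(\lambda\pm g_{s+k-\ell}),\qquad b_\ell\asymp\ell.$$

Each $\lambda\pm g$ has conditional mean at least $\lambda-\bar m>0$. If $k\le1/\delta$ and $k^2\ge C(x_s^\pm+(v_s^\pm)^2)$, Azuma's inequality therefore gives

$$\mathbb P_s(x_{s+1}^\pm>0,\dots,x_{s+k}^\pm>0)\le e^{-ck}.\tag{25}$$

Taking $s=T$ shows that each of $x^+$ and $x^-$ vanishes somewhere in $(T,t)$ with probability $1-o(1)$.

If $x_s^\pm=0$, then $v_s^\pm\le0$, and so $0\le x_{s+1}^\pm=v_{s+1}^\pm\le M$. Apply (25) from time $s+1$ and sum over the possible positions $s$ of the last zero before $t$. This shows that $t-s$ is tight, and hence so is $(x_t^\pm,v_t^\pm)$.

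By Assumption 3, there is an $\epsilon>0$ such that, after localization, $|g_s|\le\lambda-\epsilon$ has conditional probability bounded below. Start from a bounded state at a large time, and consider a run of such inputs. Each positive component loses at least $\epsilon/2$ of velocity per step. It therefore reaches zero within a bounded number of steps, and it stays there during the run. Together with tightness, this gives $\liminf_t\mathbb P(x_t^+=x_t^-=0)>0$. ∎
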